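\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Discrete unitary invariance without sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Geneson (arXiv:1708.06640) summed the characteristic polynomial of the cyclic product $\prod_{j=0}^{d-1}(R_jA_jR_{j+1}^{-1}+D_j)$ over signed permutation matrices $R_j$, and recorded Marcus's question of whether there is a formula without the signs. We give one for every $d$ and for arbitrary matrices over any commutative ring. The signs may be omitted at any $h$ of the $d$ positions, and $h=0$ is Geneson's formula. Over a field of characteristic zero, our formula separates the $A_j$ from the $D_j$ with the least possible number of products. Evaluating it takes $2^{O(h)}$ times polynomially many ring operations. We also prove that the sum without signs is \#P-hard to compute for integer matrices when $d$ is part of the input.
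\end{abstract}

Marcus \cite{marc} showed that the convolution formulas of finite free probability \cite{mss} can be written as sums over signed permutation matrices, and that in this form they hold over every commutative ring. Geneson \cite{gen} extended them from one or two factors to any number $d$ of factors. His main result expresses
\begin{equation}\label{intro}
\sum_{R_0,\dots,R_{d-1}}\det\Big[xI+\prod_{j=0}^{d-1}(R_jA_jR_{j+1}^{-1}+D_j)\Big]\qquad(R_d=R_0)
\end{equation}
through the characteristic polynomials of $\prod_j A_j$ and $\prod_j D_j$. It rests on a formula for sums of products of $d$ minors. The following question of Marcus closes \cite{gen}, where it is described as open already for $d=2$.

\begin{que}\label{q}
Do these two formulas have counterparts in which the $R_j$ range over permutation matrices only?
\end{que}

The convolution formulas have since been proved for other ensembles \cite{cy,multi}, under orthogonality conditions that the permutation matrices do not satisfy. The closest results on permutations come from the theory of Ramanujan graphs. Marcus, Spielman and Srivastava \cite{mss4} treated real matrices with constant row and column sums, for eigenvalues of symmetric matrices ($d=1$) and singular values of square matrices ($d=2$). Gribinski and Marcus \cite{gm} treated singular values of rectangular matrices under the same hypothesis. Cohen \cite{cohen} computed the expected characteristic polynomial of $(D+P)^\top(D+P)$, where $D$ is fixed and $P$ is a random permutation matrix on a sub-block. These papers split off the all-ones vector. On its complement, the minors of permutations do satisfy orthogonality relations, a fact exploited by Hall, Puder and Sawin \cite{hps}.

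For general matrices, the two characteristic polynomials no longer determine the sum. For example, for $2\times2$ matrices,
\[
\sum_{P}\det[PAP^{-1}+D]=2\det A+2\det D+\tr A\,\tr D-(A_{12}+A_{21})(D_{12}+D_{21}).
\]

We answer Question \ref{q} affirmatively for all $d$, over every commutative ring, with no hypothesis on the matrices. Our main result, Theorem \ref{main}, evaluates \eqref{intro} when the signs are omitted at any $h$ of the $d$ positions. Each of the two characteristic polynomials is replaced by $\binom{2h}{h}$ bordered determinants. We also show that an exponential growth in $h$ is forced. In characteristic zero, the number of terms in our formula is exactly the minimum (Theorem \ref{rank}). Moreover, the sum without signs is \#P-hard for integer matrices when $d$ is part of the input (Theorem \ref{hard}), whereas \cite{gen} evaluates the signed sum in polynomial time.

Section \ref{s1} computes the sum of a single minor of a block matrix. Section \ref{s2} answers Question \ref{q}, and also covers arbitrary block patterns and any number of summands. Section \ref{s3} proves the lower bounds.

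\section{A formula for $\sum_R[RMR^{-1}]_{S,T}$}\label{s1}

We keep the notation of \cite{marc,gen}. Thus $\K$ is a commutative ring with identity, $\mathscr P_n$ is the set of $n\times n$ permutation matrices, and $\mathscr Q_n$ is the family of $2^n$ diagonal sign matrices, counted with multiplicity if $1=-1$. The minor of $M$ with rows $S$ and columns $T$ is $[M]_{S,T}$, the sum of the principal minors of order $k$ is $[M]^{(k)}$, and $\delta_{\{\cdot\}}$ is an indicator. We allow $S$ and $T$ to be sequences. Sets are listed in increasing order, and juxtaposition means concatenation. We write $\one$ for an all-ones column vector and $J$ for an all-ones matrix.

\begin{lem}[{\cite[Lemmas 2.1 and 5.1]{marc}}]\label{basic}
For matrices of compatible sizes, the Cauchy--Binet formula $[AB]_{S,T}=\sum_U[A]_{S,U}[B]_{U,T}$ holds. For $A,B\in\K^{n\times n}$, we have $\det[xI+A]=\sum_kx^{n-k}[A]^{(k)}$ and
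\[
\det[A+B]=\sum_{|S|=|T|}(-1)^{\|S\|_1+\|T\|_1}[A]_{S,T}[B]_{\overline S,\overline T},
\]
where $\|S\|_1$ is the sum of the elements of $S$.
\end{lem}

Fix positive integers $n_0,\dots,n_{d-1}$ with sum $N$, and cut $[N]$ into consecutive blocks $\Omega_0,\dots,\Omega_{d-1}$ of these sizes. Subscripts $j\pm1$ are read modulo $d$. Fix also a set $H\subseteq\{0,\dots,d-1\}$ of size $h$, the positions without signs. Put
\[
R_j=P_j\quad(j\in H),\qquad R_j=Q_jP_j\quad(j\notin H),\qquad R=\diag(R_0,\dots,R_{d-1}).
\]
The symbol $\sum_R$ denotes the sum over all $P_j\in\mathscr P_{n_j}$ and, for $j\notin H$, all $Q_j\in\mathscr Q_{n_j}$. Let $\kappa=\prod_{j\notin H}2^{n_j}$.

For $F,G\subseteq H$, write $f_j=\delta_{\{j\in F\}}$ and $g_j=\delta_{\{j\in G\}}$, regarded as integers. A \emph{type} is a triple $\tau=(\bu,F,G)$ with $\bu\in\mathbb Z_{\ge0}^d$, $F,G\subseteq H$, $|F|=|G|$, and $u_j+f_j+g_j\le n_j$ for all $j$. A \emph{frame} of type $\tau$ is a triple $(\alpha,\beta,K)$ of pairwise disjoint subsets of $[N]$ such that
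\[
|\alpha\cap\Omega_j|=f_j,\qquad|\beta\cap\Omega_j|=g_j,\qquad|K\cap\Omega_j|=u_j\qquad\text{for all }j.
\]
We write $K_j=K\cap\Omega_j$, and $a_j$, $b_j$ for the elements of $\alpha$, $\beta$ in $\Omega_j$. If $a_j$ or $b_j$ does not exist, it is left out of any list in which it appears. For $M\in\K^{N\times N}$, define
\[
[M]^\tau=\sum_{(\alpha,\beta,K)\text{ of type }\tau}[M]_{\alpha K,\beta K},
\qquad
w(\tau)=\kappa\prod_{j=0}^{d-1}u_j!\,(n_j-u_j-f_j-g_j)!.
\]
When $F=G=\emptyset$, the first of these is a sum of principal minors, which we abbreviate to $[M]^{(\bu)}$.

The cancellation by a transposition in the next proof is taken from \cite[Lemma 2]{gen}.

\begin{lem}\label{avg}
Let $M\in\K^{N\times N}$, and let $S,T\subseteq[N]$ have equal size. Put $\alpha=S\setminus T$, $\beta=T\setminus S$ and $K=S\cap T$. Then $\sum_R[RMR^{-1}]_{\alpha K,\beta K}$ equals $w(\tau)[M]^\tau$ if $(\alpha,\beta,K)$ is a frame of type $\tau$, and equals $0$ if it is not a frame.
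\end{lem}

\begin{proof}
The $(a,b)$ entry of $RMR^{-1}$ is $\chi_a\chi_bM_{\pi(a),\pi(b)}$. Here $\pi$ ranges over the permutations preserving every block, and the $\chi_a$ are signs, equal to $1$ on the blocks indexed by $H$. Hence
\[
[RMR^{-1}]_{\alpha K,\beta K}=\Big(\prod_{a\in\alpha\cup\beta}\chi_a\Big)[M]_{\pi(\alpha K),\pi(\beta K)},
\]
where $\pi$ acts on sequences term by term. The sum of the first factor over the signs is $0$ if $\alpha\cup\beta$ meets a block $\Omega_j$ with $j\notin H$, and is $\kappa$ otherwise.

Suppose that two elements of $\alpha$ lie in one block. Precomposing $\pi$ with their transposition exchanges two rows of the minor and leaves its columns unchanged. The terms therefore cancel in pairs. The same holds for $\beta$.

In the remaining case $(\alpha,\beta,K)$ is a frame, say of type $\tau$. Each frame of type $\tau$ is its image under exactly $\prod_ju_j!\,(n_j-u_j-f_j-g_j)!$ permutations $\pi$. Sorting $\pi(K)$ in both the rows and the columns does not change the minor, so the sum is $w(\tau)[M]^\tau$.
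\end{proof}

The quantities $[M]^\tau$ can be read off from determinants, just as the $[M]^{(k)}$ can. Let $E_F$ be the $N\times|F|$ matrix whose columns are the indicator vectors of the blocks $\Omega_j$, $j\in F$. Let $\Theta=\diag(t_0I_{n_0},\dots,t_{d-1}I_{n_{d-1}})$, where the $t_j$ are indeterminates. For the $\binom{2h}{h}$ pairs $F,G\subseteq H$ with $|F|=|G|$, define the bordered determinant
\[
\Delta_{F,G}(M)=\det\begin{bmatrix}E_F^\top ME_G&E_F^\top M\Theta\\ ME_G&I+M\Theta\end{bmatrix}.
\]
Write $t^{\bu}=\prod_jt_j^{u_j}$ and $F_{<j}=\{l\in F:l<j\}$.

\begin{lem}\label{border}
For $M\in\K^{N\times N}$ and $F,G\subseteq H$ with $|F|=|G|$,
\[
\sum_{\bu}[M]^{(\bu,F,G)}t^{\bu}
=\sum_{L\subseteq F\cap G}\Big(\prod_{j\in L}(-1)^{1+|F_{<j}|+|G_{<j}|}\frac{\partial}{\partial t_j}\Big)\Delta_{F\setminus L,G\setminus L}(M).
\]
\end{lem}

\begin{proof}
Expand the determinant along the summand $I$, and then use linearity in the bordering rows and columns. This gives
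\begin{equation}\label{expand}
\Delta_{F,G}(M)=\sum_{K\subseteq[N]}\Big(\prod_jt_j^{|K_j|}\Big)\sum_{\alpha,\beta}[M]_{\alpha K,\beta K},
\end{equation}
where $a_j\in\Omega_j$ for $j\in F$ and $b_j\in\Omega_j$ for $j\in G$ are chosen freely. A term vanishes if $\alpha$ or $\beta$ meets $K$. To be left with frames, we must remove the terms with $a_j=b_j$ for some $j\in F\cap G$.

Consider the terms with $a_j=b_j$ for all $j\in L$. Moving these rows and columns into $K$ changes the minor by the sign $\prod_{j\in L}(-1)^{|F_{<j}|+|G_{<j}|}$, and produces a minor occurring in $\Delta_{F\setminus L,G\setminus L}(M)$ with the set $K'=K\cup\{a_j:j\in L\}$. Each such minor arises $\prod_{j\in L}|K'_j|$ times, with the exponent of each $t_j$, $j\in L$, lowered by one. This is the effect of $\prod_{j\in L}\partial/\partial t_j$. Inclusion--exclusion over $L$ completes the proof.
\end{proof}

Lemma \ref{border} also shows what becomes of the unitary invariance in \cite{marc}. Let $V=\diag(V_0,\dots,V_{d-1})$ be invertible, with $V_j\one=\one$ and $\one^\top V_j=\one^\top$ for $j\in H$. Replacing $M$ by $VMV^{-1}$ conjugates each bordered matrix by $\diag(I,V)$, so $[VMV^{-1}]^\tau=[M]^\tau$ for every type $\tau$.

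\section{Removing the sign matrices from arXiv:1708.06640}\label{s2}

Given matrices $A_j\in\K^{n_j\times n_{j+1}}$, let $\cA\in\K^{N\times N}$ have $A_j$ as its $(j,j+1)$ block for each $j$, and zeros elsewhere. We index the rows of $A_j$ by $\Omega_j$ and its columns by $\Omega_{j+1}$. Define $\cD$ from matrices $D_j$ in the same way. Note that $R\cA R^{-1}$ has the same pattern, with blocks $R_jA_jR_{j+1}^{-1}$.

Call a type \emph{balanced} if $u_j+f_j=u_{j+1}+g_{j+1}$ for all $j$. In that case let $i_j$ denote this common value, and put
\[
e(\tau)=i_{d-1}(i_0+\dots+i_{d-2})+\sum_{j}(f_j+g_j)(u_0+\dots+u_{j-1}).
\]

\begin{lem}\label{cyc}
Let $(\alpha,\beta,K)$ be a frame of type $\tau$. Then $[\cA]_{\alpha K,\beta K}=0$ unless $\tau$ is balanced, in which case
\[
[\cA]_{\alpha K,\beta K}=(-1)^{e(\tau)}\prod_{j=0}^{d-1}[A_j]_{a_jK_j,\,b_{j+1}K_{j+1}}.
\]
In particular, $[\cA]^{(k,\dots,k)}=(-1)^{k(d-1)}[A_0A_1\cdots A_{d-1}]^{(k)}$ for $0\le k\le\min_jn_j$.
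\end{lem}

\begin{proof}
A nonzero term of the minor matches its rows in $\Omega_j$ bijectively with its columns in $\Omega_{j+1}$, which requires $\tau$ to be balanced. In that case, move each $a_j$ and each $b_j$ past $K_0,\dots,K_{j-1}$, and then move the $i_{d-1}$ columns $b_0K_0$ to the end. This takes $e(\tau)$ transpositions and makes the submatrix block diagonal. The last claim follows from the Cauchy--Binet formula.
\end{proof}

We first extend the formula for products of minors \cite[Lemma 4]{gen}. A minor of $BMC$ is obtained by selecting rows of $B$ and columns of $C$, so it is enough to treat determinants.

\begin{lem}\label{prod}
Let $A_j\in\K^{n_j\times n_{j+1}}$, $B_j\in\K^{k_j\times n_j}$ and $C_j\in\K^{n_{j+1}\times k_j}$ for $j=0,\dots,d-1$. Then
\[
\sum_R\prod_{j=0}^{d-1}\det[B_jR_jA_jR_{j+1}^{-1}C_j]
=\sum_\tau(-1)^{e(\tau)}w(\tau)[\cA]^\tau\prod_{j=0}^{d-1}\phi_j(f_j,g_j),
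\]
where $\tau$ ranges over the balanced types with $i_j=k_j$ for all $j$, and
\begin{align*}
\phi_j(0,0)&=\det[B_jC_{j-1}],&
\phi_j(1,0)&=\det\begin{bmatrix}B_j\one&B_jC_{j-1}\end{bmatrix},\\
\phi_j(0,1)&=\det\begin{bmatrix}\one^\top C_{j-1}\\ B_jC_{j-1}\end{bmatrix},&
\phi_j(1,1)&=\det[B_j(I+J)C_{j-1}]-(k_j+1)\det[B_jC_{j-1}].
\end{align*}
\end{lem}

\begin{proof}
Write $*$ for the set of all rows or of all columns. By Cauchy--Binet, the product on the left equals
\[
\sum\ \prod_j[B_j]_{*,S_j}\,[R_jA_jR_{j+1}^{-1}]_{S_j,T_{j+1}}\,[C_{j-1}]_{T_j,*},
\]
summed over $S_j,T_j\subseteq\Omega_j$ with $|S_j|=k_j$ and $|T_j|=k_{j-1}$. Each of these sets occurs twice, so we may list it in any order. Up to a sign independent of $R$, the middle factors multiply to the minor of $R\cA R^{-1}$ with rows $\bigcup_jS_j$ and columns $\bigcup_jT_j$. By Lemma \ref{avg}, the sum over $R$ vanishes unless $S_j=a_jK_j$ and $T_j=b_jK_j$ for a frame. By Lemmas \ref{avg} and \ref{cyc}, the product of the middle factors then sums to $(-1)^{e(\tau)}w(\tau)[\cA]^\tau$.

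A frame of type $\tau$ is chosen independently in each block. So, with $B=B_j$ and $C=C_{j-1}$, it remains to show that
\[
\sum_{a_j,b_j,K_j}[B]_{*,a_jK_j}[C]_{b_jK_j,*}=\phi_j(f_j,g_j).
\]
For $(f_j,g_j)=(0,0)$ this is Cauchy--Binet. For $(1,0)$ it is Cauchy--Binet for the product of $[\,B\one\ \ B\,]$ and $\diag(1,C)$, and $(0,1)$ is the transposed case. For $(1,1)$, Cauchy--Binet gives
\[
\det[B(I+J)C]=\det\left(\begin{bmatrix}B\one&B\end{bmatrix}\begin{bmatrix}\one^\top C\\ C\end{bmatrix}\right)
=\det[BC]+\sum_{a,b}\sum_{|K|=k_j-1}[B]_{*,aK}[C]_{bK,*}.
\]
The terms with $a=b$ add up to $k_j\det[BC]$, and the other terms form the required sum.
\end{proof}

For characteristic polynomials, we begin with matrices that have no prescribed block pattern. When $H=\emptyset$, the coefficients in the next theorem are, up to normalization, those of the multivariate additive convolution studied by Leake and Ryder \cite{lr}.

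\begin{thm}\label{block}
Let $A,D\in\K^{N\times N}$, and let $0\le k_j\le n_j$ for all $j$. Then
\[
\sum_R[RAR^{-1}+D]^{(\bk)}
=\kappa\sum(-1)^{|F|}\Big(\prod_{j=0}^{d-1}\frac{(n_j-k_j+u_j)!\,(n_j-k_j+v_j)!}{(n_j-k_j)!}\Big)[A]^{(\bu,F,G)}[D]^{(\bv,G,F)},
\]
where the sum is over the types $(\bu,F,G)$ for which every $v_j:=k_j-u_j-f_j-g_j$ is nonnegative.
\end{thm}

\begin{proof}
Expand a principal minor $[M+D]_{X,X}$ by Lemma \ref{basic}. For the term that takes rows $S$ and columns $T$ from $M$, put $\alpha=S\setminus T$, $\beta=T\setminus S$, $K=S\cap T$ and $K'=X\setminus(S\cup T)$. If the rows are listed as $\alpha K\beta K'$ and the columns as $\beta K\alpha K'$, then the two minors in this term occupy the diagonal blocks. The two lists differ by $|\alpha|$ transpositions. Hence
\[
[M+D]_{X,X}=\sum_{\substack{X=\alpha\sqcup\beta\sqcup K\sqcup K'\\|\alpha|=|\beta|}}(-1)^{|\alpha|}[M]_{\alpha K,\beta K}[D]_{\beta K',\alpha K'}.
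\]

Take $M=RAR^{-1}$, and sum over $R$ and over all $X$ with $|X\cap\Omega_j|=k_j$ for every $j$. By Lemma \ref{avg}, a term survives only if $(\alpha,\beta,K)$ is a frame, say of type $\tau=(\bu,F,G)$. Its first minor then sums to $w(\tau)[A]^\tau$, and $(\beta,\alpha,K')$ is a frame of type $(\bv,G,F)$. For each frame of the latter type there are $\prod_j\binom{n_j-k_j+u_j}{u_j}$ choices of $K$. Since $w(\tau)=\kappa\prod_ju_j!\,(n_j-k_j+v_j)!$, we obtain the stated coefficient.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $\K$ be a commutative ring, let $H\subseteq\{0,\dots,d-1\}$ have size $h$, and let $A_j,D_j\in\K^{n_j\times n_{j+1}}$ for $j=0,\dots,d-1$. Write
\[
\sum_R\det\Big[xI+\prod_{j=0}^{d-1}(R_jA_jR_{j+1}^{-1}+D_j)\Big]=\sum_{k=0}^{n_0}x^{n_0-k}r_k.
\]
Then $r_k=0$ for $k>\min_jn_j$. For $0\le k\le\min_jn_j$,
\begin{equation}\label{formula}
r_k=(-1)^{k(d-1)}\kappa\sum(-1)^{|F|}\Big(\prod_{j=0}^{d-1}\frac{(n_j-k+u_j)!\,(n_j-k+v_j)!}{(n_j-k)!}\Big)[\cA]^{(\bu,F,G)}[\cD]^{(\bv,G,F)},
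\end{equation}
where the sum is over the balanced types $(\bu,F,G)$ for which every $v_j:=k-u_j-f_j-g_j$ is nonnegative. All the $r_k$ can be computed with $2^{O(h)}N^{O(1)}$ ring operations.
\end{thm}

\begin{proof}
By Cauchy--Binet, the product has no nonzero minors of order greater than $\min_jn_j$. For the other $k$, Lemmas \ref{basic} and \ref{cyc} give
\[
r_k=(-1)^{k(d-1)}\sum_R[R\cA R^{-1}+\cD]^{(k,\dots,k)}.
\]
Apply Theorem \ref{block}, and discard the unbalanced types by Lemma \ref{cyc}. This proves \eqref{formula}.

By \eqref{expand} and the block pattern of $\cA$, every monomial $t^{\bu}$ of $\Delta_{F,G}(\cA)$ satisfies $u_j+f_j=u_{j+1}+g_{j+1}$ for all $j$. It is therefore determined by $u_0$, and nothing is lost by setting $t_1=\dots=t_{d-1}=1$. We are left with $\binom{2h}{h}$ determinants of order at most $2N$ in one variable, and as many for $\cD$. Each takes $N^{O(1)}$ ring operations by the division-free algorithm of Berkowitz \cite{berk}. Lemma \ref{border} expresses each $[\cA]^\tau$ and $[\cD]^\tau$ through at most $2^h$ of their coefficients. Finally, \eqref{formula} has at most $(k+1)\binom{2h}{h}$ terms.
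\end{proof}

The terms of \eqref{formula} with $F=G=\emptyset$ have $\bu=(i,\dots,i)$. By Lemma \ref{cyc}, they add up to
\[
\kappa\sum_{i=0}^k\Big(\prod_{j=0}^{d-1}\frac{(n_j-k+i)!\,(n_j-i)!}{(n_j-k)!}\Big)\Big[\prod_jA_j\Big]^{(i)}\Big[\prod_jD_j\Big]^{(k-i)}.
\]
For $H=\emptyset$ there are no other terms, and we recover \cite[Corollary 6]{gen}. For $H=\{0,\dots,d-1\}$, Lemma \ref{prod} and Theorem \ref{main} answer Question \ref{q}.

Since \cite{gen} singles out $d=2$, we write that case in terms of ordinary characteristic polynomials. For $\lambda,\mu\in\{0,1\}$, let $p_i^{\lambda\mu}$ be the coefficient of $y^\lambda z^\mu$ in
\[
\big[(I+y(J-I))\,A_0\,(I+z(J-I))\,A_1\big]^{(i)}.
\]
Let $p_i^+$ and $p_i^-$ be the coefficients of $z$ in $[A_0(A_1+zJ)]^{(i)}$ and $[(A_0+zJ)A_1]^{(i)}$, respectively. Define $q_i^{\lambda\mu}$ and $q_i^\pm$ from $D_0,D_1$ in the same way.

\begin{cor}
Let $d=2$, $H=\{0,1\}$ and $0\le k\le\min(n_0,n_1)$. Put $c_j(u,v)=\frac{(n_j-k+u)!\,(n_j-k+v)!}{(n_j-k)!}$ if $u,v\ge0$, and $c_j(u,v)=0$ otherwise. Then
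\begin{align*}
r_k={}&\sum_{\lambda,\mu\in\{0,1\}}(-1)^{\lambda+\mu}\sum_{i=0}^kc_0(i-\lambda,k-i-\lambda)\,c_1(i-\mu,k-i-\mu)\,p_i^{\lambda\mu}q_{k-i}^{\lambda\mu}\\
&+\sum_{\substack{u,v\ge0\\u+v=k-1}}c_0(u,v)\,c_1(u,v)\,\big(p_{u+1}^+q_{v+1}^-+p_{u+1}^-q_{v+1}^+\big).
\end{align*}
\end{cor}

\begin{proof}
A balanced type with $F=G$ has $(f_0,f_1)=(\lambda,\mu)$ and $\bu=(i-\lambda,i-\mu)$ for some $\lambda,\mu,i$. Modulo $y^2$, the principal minors of $I+y(J-I)$ are $1$, the minors with rows $bK$ and columns $aK$, $a\ne b$, are $y$, and all other minors are $0$. So Cauchy--Binet and Lemma \ref{cyc} give $[\cA]^\tau=(-1)^ip_i^{\lambda\mu}$.

A balanced type with $F\ne G$ has $\bu=(u,u)$. The coefficient of $z$ in a minor of $A_1+zJ$ is the sum of the cofactors of the corresponding submatrix of $A_1$. Hence $p_{u+1}^+=\sum[A_0]_{a_0K_0,b_1K_1}[A_1]_{K_1,K_0}$, summed over the frames of type $\tau=((u,u),\{0\},\{1\})$. Lemma \ref{cyc} gives $[\cA]^\tau=(-1)^up_{u+1}^+$. Likewise, the type $((u,u),\{1\},\{0\})$ gives $(-1)^up_{u+1}^-$. Substitute these values, and their analogues for $\cD$, into \eqref{formula}.
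\end{proof}

The same quantities handle any number of summands. Let $\mathscr B$ be the exterior algebra over $\K[y_0,\dots,y_{d-1}]$ on generators $\xi_j,\eta_j$, $j\in H$. For $F=\{j_1<\dots<j_s\}$ and $G=\{l_1<\dots<l_s\}$, write
\[
\xi_{j_1}\eta_{l_1}\cdots\xi_{j_s}\eta_{l_s}=\omega\prod_{j\in F\cap G}\xi_j\eta_j,
\qquad\text{and put}\qquad
\omega_{F,G}=\omega\prod_{j\in F\cap G}(\xi_j\eta_j-y_j),
\]
where $\omega$ is a signed product of the remaining factors. For $M\in\K^{N\times N}$, define
\[
\widehat M=\kappa\sum_{\tau=(\bu,F,G)}\Big(\prod_j(n_j-u_j-f_j-g_j)!\Big)[M]^\tau\,y^{\bu}\,\omega_{F,G}.
\]
Let $\varphi:\mathscr B\to\K[y]$ be the $\K[y]$-linear map that sends $\prod_{j\in L}\xi_j\eta_j$ to $\prod_{j\in L}y_j$ for each $L\subseteq H$, and kills each monomial in which the $\xi$'s and the $\eta$'s have different index sets.

The proof below uses the standard generating function for minors in anticommuting variables. For $d=1$ and $H=\emptyset$, it reduces to the description of additive convolution as multiplication in a squarefree algebra; see \cite{sinc}.

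\begin{cor}
Let $M_1,\dots,M_m\in\K^{N\times N}$, and let $0\le k_j\le n_j$ for all $j$. Then
\[
\sum_{R^{(1)},\dots,R^{(m)}}\Big[\sum_{s=1}^mR^{(s)}M_s(R^{(s)})^{-1}\Big]^{(\bk)}
\]
equals $\prod_j\frac{n_j!}{(n_j-k_j)!}$ times the coefficient of $y^{\bk}$ in $\varphi(\widehat M_1\cdots\widehat M_m)$.
\end{cor}

\begin{proof}
In the exterior algebra over $\K$ on generators $\theta_a,\psi_a$, $a\in[N]$, put
\[
\mathcal E(M)=\prod_{a,b}(1+M_{ab}\theta_a\psi_b).
\]
The elements $\theta_a\psi_b$ commute and have square zero, so $\mathcal E(M+M')=\mathcal E(M)\mathcal E(M')$. The coefficient of $\theta_{s_1}\psi_{t_1}\cdots\theta_{s_i}\psi_{t_i}$ in $\mathcal E(M)$ is $[M]_{s_1\dots s_i,\,t_1\dots t_i}$.

Let $\iota$ be the homomorphism on $\mathscr B$ that sends $\xi_j$, $\eta_j$, $y_j$ to the sums of $\theta_a$, $\psi_a$, $\theta_a\psi_a$ over $a\in\Omega_j$, respectively. It sends $\xi_j\eta_j-y_j$ to the sum of $\theta_a\psi_b$ over distinct $a,b\in\Omega_j$. Thus $\iota(y^{\bu}\omega_{F,G})$ is $\prod_ju_j!$ times the sum, over the frames of type $(\bu,F,G)$, of the monomials indexed by $(\alpha K,\beta K)$. Lemma \ref{avg} now says that $\iota(\widehat M)=\sum_R\mathcal E(RMR^{-1})$.

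It follows that the sum in the statement is the total of the coefficients of $\prod_{a\in X}\theta_a\psi_a$ in $\iota(\widehat M_1\cdots\widehat M_m)$, over all $X$ with $|X\cap\Omega_j|=k_j$. Comparing degrees in each block shows that the only monomials of $\mathscr B$ that contribute are
\[
\prod_{j\in L}\xi_j\eta_jy_j^{k_j-1}\prod_{j\notin L}y_j^{k_j}.
\]
Each contributes $\prod_jk_j!\binom{n_j}{k_j}$. These are exactly the monomials that $\varphi$ sends to $y^{\bk}$.
\end{proof}

\section{Lower bounds for sums without sign matrices}\label{s3}

The formula in \cite{gen} writes $r_k$ as a sum of $k+1$ products, each of a function of the $A_j$ and a function of the $D_j$. We determine exactly how many such products are needed for any $H$.

\begin{thm}\label{rank}
Let $\K$ be a field of characteristic zero, and let $1\le k\le\min_jn_j$. Let $\rho$ be the least integer for which there are functions $\Phi_s,\Psi_s$ with values in $\K$ such that
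\[
r_k=\sum_{s=1}^{\rho}\Phi_s(A_0,\dots,A_{d-1})\,\Psi_s(D_0,\dots,D_{d-1})
\]
for all $A_j$ and $D_j$. Then $\rho$ is the number of terms in \eqref{formula}, and, with $0^0=1$,
\[
\rho=\sum_{s=0}^k\Big(2\sin\frac{\pi s}{2k+2}\Big)^{2h}.
\]
In particular, $\rho=k+1$ for $h=0$, and $\rho=(k+1)\binom{2h}{h}-2^{2h-1}$ for $1\le h\le2k+1$.
\end{thm}

\begin{proof}
Regard the entries of the $A_j$ as indeterminates. By Lemma \ref{cyc}, the minor of $\cA$ at a frame of balanced type is a nonzero polynomial. Any one of its monomials determines its row and column sets, and hence the frame. So the $[\cA]^\tau$ in \eqref{formula} are nonzero polynomials with pairwise disjoint sets of monomials. As $\K$ is infinite, they are linearly independent functions. The types $(\bv,G,F)$ in \eqref{formula} are distinct, and they are balanced because $v_j+g_j=k-i_j=v_{j+1}+f_{j+1}$. Thus the functions $[\cD]^{(\bv,G,F)}$ are linearly independent too.

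The coefficients in \eqref{formula} are nonzero. Therefore, as the $D_j$ vary, the functions $(A_0,\dots,A_{d-1})\mapsto r_k$ span a space whose dimension is the number of terms in \eqref{formula}. This space lies in the span of the $\Phi_s$, which proves the first claim.

We count the terms according to $(i_0,\dots,i_{d-1})\in\{0,\dots,k\}^d$. At position $j$ we must choose $(f_j,g_j)$ so that
\[
f_j-g_j=i_j-i_{j-1},\qquad u_j=i_j-f_j\ge0,\qquad v_j=k-i_j-g_j\ge0.
\]
The condition $|F|=|G|$ then holds automatically. For $j\notin H$, there is one choice if $i_{j-1}=i_j$, and none otherwise. For $j\in H$, the number of choices is the $(i_{j-1},i_j)$ entry of the tridiagonal matrix $\mathcal T$ of order $k+1$ with diagonal $(1,2,\dots,2,1)$ and with ones next to the diagonal. Hence $\rho=\tr\mathcal T^h$. Conjugation by $\diag(1,-1,1,\dots)$ turns $\mathcal T$ into the Laplacian of the path on $k+1$ vertices, whose eigenvalues are $4\sin^2\frac{\pi s}{2k+2}$ for $0\le s\le k$.

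Finally, suppose $1\le h\le2k+1$, and sum $(1-\zeta)^h(1-\zeta^{-1})^h$ over the $(2k+2)$th roots of unity $\zeta$. Only the constant term in $\zeta$ survives, so the sum is $(2k+2)\binom{2h}{h}$. Pairing conjugate roots shows that it also equals $2\rho+4^h$.
\end{proof}

Theorem \ref{rank} does not exclude a fast algorithm of some other form. To address this, we reduce the sum modulo a prime $p$, with $n=2p-1$. For this value of $n$, only one exterior power of the standard representation of $S_n$ contributes.

Let $Z$ be the $n\times n$ integer matrix with columns $\one,\mathbf e_1-\mathbf e_n,\dots,\mathbf e_{n-1}-\mathbf e_n$. Then $\det Z=\pm n$, and $PZ=Z\diag(1,U_P)$ for $P\in\mathscr P_n$, where $U_P\in GL_{n-1}(\mathbb Z)$ is the standard representation. Its exterior powers are irreducible and pairwise non-isomorphic over $\mathbb C$ \cite[Proposition 3.12 and Exercise 4.6]{fh}. The Schur orthogonality relations therefore give the following known identity between integers; see \cite{hps} for its use with expected characteristic polynomials.

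\begin{lem}\label{schur}
If $S,T,S',T'\subseteq[n-1]$ satisfy $|S|=|T|=i$ and $|S'|=|T'|$, then
\[
\sum_{P\in\mathscr P_n}[U_P]_{S,T}[U_P^{-1}]_{T',S'}=n\cdot i!\,(n-1-i)!\;\delta_{\{S=S'\}}\delta_{\{T=T'\}}.
\]
\end{lem}

In the next lemma, the superscripts on $X_j$ and $Y_j$ are labels.

\begin{lem}\label{modp}
Let $p$ be a prime, $\ell=p-1$ and $n=2\ell+1$. For $j=0,\dots,d-1$, let $X_j^0,X_j^1,Y_j^0,Y_j^1\in\mathbb F_p^{2\ell\times2\ell}$ satisfy
\[
X_j^1=X_j^0-\mathbf c_j\mathbf b_j,\qquad Y_j^0=Y_j^1-\mathbf c'_j\mathbf b'_j
\]
for column vectors $\mathbf c_j,\mathbf c'_j$ and row vectors $\mathbf b_j,\mathbf b'_j$. Put
\[
A_j=Z\begin{bmatrix}1&\mathbf b_j\\\mathbf c_j&X_j^0\end{bmatrix}Z^{-1},\qquad
D_j=Z\begin{bmatrix}1&\mathbf b'_j\\\mathbf c'_j&Y_j^1\end{bmatrix}Z^{-1}.
\]
Then, in $\mathbb F_p$,
\[
\sum_{P_0,\dots,P_{d-1}\in\mathscr P_n}\ \prod_{j=0}^{d-1}\det[P_jA_jP_{j+1}^{-1}+D_j]
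=(-1)^d\sum_{\epsilon\in\{0,1\}^d}\Big[\prod_jX_j^{\epsilon_j}\Big]^{(\ell)}\Big[\prod_jY_j^{\epsilon_j}\Big]^{(\ell)}.
\]
\end{lem}

\begin{proof}
Since $n\equiv-1\pmod p$, the matrix $Z$ is invertible over $\mathbb F_p$. The constant $n\cdot i!\,(2\ell-i)!$ in Lemma \ref{schur} is divisible by $p$ when $i\ne\ell$. When $i=\ell$, it is congruent to $-1$ by Wilson's theorem.

Write $U_j=U_{P_j}$. The $j$th determinant is the determinant of
\[
\begin{bmatrix}1&0\\0&U_j\end{bmatrix}
\begin{bmatrix}1&\mathbf b_j\\\mathbf c_j&X_j^0\end{bmatrix}
\begin{bmatrix}1&0\\0&U_{j+1}^{-1}\end{bmatrix}
+\begin{bmatrix}1&\mathbf b'_j\\\mathbf c'_j&Y_j^1\end{bmatrix},
\]
whose rows and columns we number $0,1,\dots,2\ell$. Expand it by Lemma \ref{basic}. In a given term, let $S_j,T_j\subseteq[2\ell]$ be the rows and columns other than $0$ that are taken from the first summand. By Cauchy--Binet, this term is a linear combination of products of a minor of $U_j$ of order $|S_j|$ and a minor of $U_{j+1}^{-1}$ of order $|T_j|$. After we multiply over $j$, each $P_j$ enters through exactly one minor of $U_j$ and one minor of $U_j^{-1}$. By Lemma \ref{schur}, we may therefore discard all terms except those with $|S_j|=|T_j|=\ell$ for every $j$.

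In such a term, the first summand supplies either both row $0$ and column $0$, or neither. Put $\epsilon_j=1$ in the former case and $\epsilon_j=0$ in the latter. Take the Schur complement of the entry $1$ in whichever minor contains it. In both cases the term becomes
\[
(-1)^{\|S_j\|_1+\|T_j\|_1}\,[U_jX_j^{\epsilon_j}U_{j+1}^{-1}]_{S_j,T_j}\,[Y_j^{\epsilon_j}]_{\overline{S_j},\overline{T_j}},
\]
with complements taken in $[2\ell]$. By Cauchy--Binet and Lemma \ref{schur},
\[
\sum_{P_0,\dots,P_{d-1}}\prod_j[U_jX_j^{\epsilon_j}U_{j+1}^{-1}]_{S_j,T_j}
=(-1)^d\Big[\prod_jX_j^{\epsilon_j}\Big]^{(\ell)}\prod_j\delta_{\{T_j=S_{j+1}\}}.
\]
When $T_j=S_{j+1}$ for all $j$, the signs $(-1)^{\|S_j\|_1+\|T_j\|_1}$ multiply to $1$. The sum of $\prod_j[Y_j^{\epsilon_j}]_{\overline{S_j},\overline{S_{j+1}}}$ over the $S_j$ is $[\prod_jY_j^{\epsilon_j}]^{(\ell)}$, which proves the lemma.
\end{proof}

We need two facts about the permanent of a matrix with entries in $\{-1,0,1\}$, of which $m$ are nonzero. Computing it is \#P-hard \cite{val}. It cannot be computed in time $2^{o(m)}$ under the counting exponential time hypothesis \#ETH \cite{dell}, which asserts that counting the satisfying assignments of a 3-CNF formula takes time exponential in the number of variables. The proof below also borrows the known encoding of matchings by products of two principal minors; see \cite{gill}.

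\begin{thm}\label{hard}
Consider the problem of computing
\[
r_n=\sum_{P_0,\dots,P_{d-1}\in\mathscr P_n}\det\Big[\prod_{j=0}^{d-1}(P_jA_jP_{j+1}^{-1}+D_j)\Big]
\]
from $d$, $n$ and matrices $A_j,D_j\in\mathbb Z^{n\times n}$. This problem is \#P-hard under polynomial-time Turing reductions. If \#ETH holds, it cannot be solved in time $2^{o(d)}L^{O(1)}$, where $L$ is the length of the input.
\end{thm}

\begin{proof}
Let $W$ be a $\nu\times\nu$ matrix whose nonzero entries are $w_1,\dots,w_m\in\{-1,1\}$. We may assume $m\ge\nu$, since otherwise its permanent is $0$. Define
\[
\gamma(z)=\sum_Sz^{|S|}\prod_{a\in S}w_a,
\]
where $S\subseteq[m]$ ranges over the sets of entries no two of which share a row or a column. The permanent of $W$ is the coefficient of $z^\nu$ in $\gamma$.

Take an odd prime $p>m$, put $\ell=p-1$, and fix $z\in\mathbb F_p$. Define $B,C\in\mathbb F_p^{\ell\times\ell}$ as follows. For $a,b\in[m]$, possibly equal, let $B_{ab}=zw_a$ if entries $a$ and $b$ lie in the same row of $W$, and let $C_{ab}=1$ if they lie in the same column. All other entries of $B$ and $C$ are $0$. If two entries in $S\subseteq[m]$ share a row or a column, then one of the principal submatrices of $B$ and $C$ on $S$ has two equal columns. Otherwise both submatrices are diagonal. Hence
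\[
\gamma(z)=\sum_{S\subseteq[m]}[B]_{S,S}[C]_{S,S}.
\]

Apply Lemma \ref{modp} with $d=m+1$ and, for $\epsilon\in\{0,1\}$,
\[
X_0^\epsilon=\begin{bmatrix}I&0\\B-I&0\end{bmatrix},\qquad
Y_0^\epsilon=\begin{bmatrix}I&0\\C-I&0\end{bmatrix},\qquad
X_j^\epsilon=Y_j^\epsilon=I+\epsilon\,\mathbf e_j\mathbf e_{\ell+j}^\top\quad(1\le j\le m).
\]
The two matrices in each pair differ by a matrix of rank at most one, as the lemma requires. Given $(\epsilon_0,\dots,\epsilon_m)$, let $S=\{j\in[m]:\epsilon_j=1\}$, and let $I_S$ be the diagonal $\ell\times\ell$ indicator matrix of $S$. Then
\[
\prod_jX_j^{\epsilon_j}=\begin{bmatrix}I\\B-I\end{bmatrix}\begin{bmatrix}I&I_S\end{bmatrix},
\qquad\text{so}\qquad
\Big[\prod_jX_j^{\epsilon_j}\Big]^{(\ell)}=\det[I+I_S(B-I)]=[B]_{S,S}.
\]
In the same way, the $Y_j$ give $[C]_{S,S}$. Lift the entries of the resulting $A_j$ and $D_j$ to $\{0,\dots,p-1\}$. Since $\epsilon_0$ is free, this integer instance satisfies
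\[
r_n\equiv2(-1)^{m+1}\gamma(z)\pmod p.
\]

Using $z=0,1,\dots,m$ and interpolating, we obtain the permanent of $W$ modulo $p$. Do this for the first $m+1$ odd primes greater than $m$. They are bounded by a polynomial in $m$, and their product exceeds $2^{m+1}$. The permanent has absolute value at most $2^m$, so the Chinese remainder theorem determines it. The reduction runs in time polynomial in $m$, and every instance that it produces has $d=m+1$. Both claims now follow from the two facts about the permanent.
\end{proof}

Thus, under \#ETH, the factor $2^{O(h)}$ in the running time from Theorem \ref{main} cannot be improved to $2^{o(h)}$ for integer inputs. In our hard instances, the index $k=n$ of the coefficient grows with $d$. This leaves the following question.

\begin{que}
For integer matrices and $H=\{0,\dots,d-1\}$, can $r_k$ be computed in time $c(k)L^{O(1)}$ for some function $c$, where $L$ is the length of the input?
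\end{que}

\end{document}
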